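# Similarity Thresholds for the Antiphon: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We give a short proof of Mazza's theorem on the recovery of $k$ superposed i.i.d. patterns from a noisy nonlinear distortion, under his moment assumptions. The error bound follows from Chebyshev's inequality applied to whole overlaps. For patterns of finite variance, the converse follows by comparing two overlaps with each other, which eliminates the threshold and gives an asymptotic error probability of at least $1/2$. A separate argument, using Mazza's assumption that ties have probability zero, gives the converse with a positive constant for integrable patterns of infinite variance.

## I. Introduction

Let $A=[a^1,\dots,a^m]\in\mathbb R^{n\times m}$ be a matrix of stored patterns, and let $\xi\in\{0,1\}^m$ select $k$ of them, called *active*. A channel with distortion $G:\mathbb R\to\mathbb R$, acting on each coordinate, and noise $R\in\mathbb R^n$ delivers
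$$y=G(A\xi)+R .$$
The memory computes the overlaps $T_l$ and compares them with a threshold $s$:
$$T_l:=\frac1n\sum_{i=1}^n a_i^l\,y_i,\qquad \xi_l^*:=H_0(T_l-s),\qquad 1\le l\le m .$$
Here $H_0$ is the Heaviside function, with either value $0$ or $1$ at the origin. The error probability is $P_e:=P(\xi^*\ne\xi)$.

The architecture goes back to Baum, Moody and Wilczek [1], and its noisy version is Whittle's *antiphon* [9]. Mazza [5, Theorem 1] proved that, for i.i.d. entries and under the assumptions recalled below, the sign of one covariance decides whether a consistent threshold exists when $m\to\infty$ and $m=o(n)$. In statistics, such rules are called covariance screening. Neykov, Liu and Cai [7] allow much larger $m$, but they require Gaussian or spherical designs and higher moments, so their results do not contain Mazza's. We know of no proof of his theorem other than the original one.

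That proof separates the signal from the noise, and controls the signal on an auxiliary event depending on a parameter $\epsilon$. For the converse it treats three positions of $s$, two by the law of large numbers and one by the central limit theorem.

We make two changes. First, each overlap is already an average of i.i.d. variables, so the auxiliary event and its parameter can be dropped. Second, correct retrieval forces an active overlap to exceed an inactive one. This event does not involve $s$, so for patterns of finite variance the three cases reduce to a single inequality. The separation principle itself is familiar in support recovery; see Gao and Stoev [3, proof of Theorem 4.1] and Kazemitabar, Amini and Talwalkar [4, Section 2.2]. The union bound and the estimate for inactive patterns are the same as in [5].

Section II states the theorem, and Section III treats patterns of infinite variance. The proofs are in the Appendix.

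## II. Nonlinear distortions

We assume the following throughout. The matrix $A$ has i.i.d. integrable entries. The vector $R$ has i.i.d. centered coordinates of variance $\sigma_R^2<\infty$. The vector $\xi$ is uniform among those with exactly $k$ ones, $1\le k\le m$, and $A,R,\xi$ are independent. The integer $k$, the Borel function $G$ and the laws of the entries of $A$ and $R$ do not depend on $n$ or $m$.

With $a:=a_1^1$ and $g:=G(a_1^1+\dots+a_1^k)$, we also assume, as in [5], that
$$\sigma_k^2:=\mathrm E(a^2g^2)<\infty,\qquad \sigma_{G,k}^2:=\mathrm E(g^2)<\infty .$$
Put
$$\mu_k:=\mathrm E(ag),\qquad \nu_k:=\mathrm E(a)\,\mathrm E(g),$$
so that $\mu_k-\nu_k=\mathrm{Cov}(a,g)$. The condition $k\in\Lambda(G|a)$ of [5] is thus $\mu_k>\nu_k$. Finally, with the convention $0\cdot\infty=0$, let
$$v_1:=\sigma_k^2-\mu_k^2+\mathrm E(a^2)\sigma_R^2,\qquad v_0:=\mathrm E(a^2)(\sigma_{G,k}^2+\sigma_R^2)-\nu_k^2 .$$

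**Theorem 1** *Under the assumptions above, the following hold.*

*(a) If $\nu_k<s<\mu_k$, then*
$$P_e\le \frac kn\,\frac{v_1}{(\mu_k-s)^2}+\frac{m-k}{n}\,\frac{v_0}{(s-\nu_k)^2}. \tag{II.1}$$
*In particular, for every $0<\epsilon<\mu_k-s$,*
$$P_e\le \frac kn\left(\frac{\mathrm E(a^2)\sigma_R^2}{(\mu_k-s-\epsilon)^2}+\frac{\sigma_k^2-\mu_k^2}{\epsilon^2}\right)+\frac{m-k}{n}\,\frac{v_0}{(s-\nu_k)^2}. \tag{II.2}$$

*(b) If $\mu_k\le\nu_k$ and $\mathrm E(a^2)<\infty$, then*
$$\liminf_{n\to\infty}\ \inf_{m>k,\ s\in\mathbb R}P_e\ \ge\ \frac12 .$$

Inequality (II.2) is exactly part (a) of Mazza's theorem. His part (b) asserts that $\liminf_{n,m\to\infty}P_e>0$ for each fixed $s$ when $\mu_k\le\nu_k$. This follows from (b) when $\mathrm E(a^2)<\infty$, and from Theorem 2 below otherwise. Theorem 1 needs no assumption on ties $T_l=s$.

*Illustration:* The proof of (b) also applies when the common threshold $s$ is computed from the data. In that setting the constant $1/2$ cannot be improved. Take $k=1$, $m=2$, $G\equiv0$, standard normal entries in $A$ and $R$, and $s=(T_1+T_2)/2$. Then $P_e=1/2$ by symmetry.

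## III. Patterns of infinite variance

At $s=\nu_k$, the proof in [5] applies the central limit theorem to variables of variance $v_0$, and so tacitly uses $\mathrm E(a^2)<\infty$. This condition is not listed in the statement. The only purpose of this section is to remove it, so that the theorem is proved as stated.

For this we use the assumption of [5] that ties have probability zero. We read it coordinatewise, as it is used there: $P(T_l=s)=0$ for all $l$ and $n$. We also need the following fact.

**Lemma 1** *Let $X,X_1,X_2,\dots$ be i.i.d., centered and of finite variance. There is a constant $c(X)>0$, depending only on the law of $X$, such that*
$$P\Big(\sum_{j=1}^n w_jX_j\le0\Big)\ge c(X)\qquad\text{for all } n\ge1,\ w\in\mathbb R^n .$$

Estimates of this kind are classical; see Marcinkiewicz and Zygmund [6] and Burkholder [2]. We include a direct proof. It adapts the well-known proof of Khintchine's inequality by a complex Riesz product, a device used by Salem and Zygmund [8].

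**Theorem 2** *Under the standing assumptions of Section II, with $\mathrm E(a^2)$ finite or infinite, let $\mu_k\le\nu_k$. Fix $s\in\mathbb R$ and suppose that ties have probability zero. Then*
$$\liminf_{n\to\infty}\ \inf_{m>k}P_e>0 .$$

## IV. Concluding remark

For patterns of finite variance, both halves of Mazza's theorem come from one observation: active overlaps are sample means with expectation $\mu_k$, and inactive ones are sample means with expectation $\nu_k$. If $\mu_k>\nu_k$ and $m=o(n)$, any fixed threshold strictly between the two separates the groups with probability tending to one. If $\mu_k\le\nu_k$, a single pair of overlaps already fails to be in the right order with asymptotic probability at least $1/2$.

## V. Appendix

The columns of $A$ are exchangeable, so we may fix the active indices to be $1,\dots,k$. Then $y_i=g_i+R_i$, where $g_i:=G(a_i^1+\dots+a_i^k)$.

**Proof of Theorem 1:** Each $T_l$ is the average of the $n$ i.i.d. variables $a_i^ly_i$. As $R_i$ is centered and independent of $A$,
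$$\mathrm E(a_i^ly_i)=\mathrm E(a_i^lg_i),\qquad \mathrm E\big((a_i^ly_i)^2\big)=\mathrm E\big((a_i^lg_i)^2\big)+\mathrm E(a^2)\sigma_R^2 .$$
For $l>k$, the factors $a_i^l$ and $g_i$ are independent. Hence $T_l$ has mean $\mu_k$ and variance $v_1/n$ for $l\le k$, and mean $\nu_k$ and variance $v_0/n$ for $l>k$.

(a) An error at $l\le k$ requires $|T_l-\mu_k|\ge\mu_k-s$, and an error at $l>k$ requires $|T_l-\nu_k|\ge s-\nu_k$. Chebyshev's inequality, summed over $l$, gives (II.1). Since $\mu_k-s$ exceeds both $\epsilon$ and $\mu_k-s-\epsilon$, (II.2) follows.

(b) Whatever the threshold, $\xi^*=\xi$ forces $T_1>T_{k+1}$. As $\mu_k-\nu_k\le0$,
$$P_e\ \ge\ P\big(T_1-T_{k+1}\le\mu_k-\nu_k\big).$$
The right side depends on neither $m$ nor $s$. It is the probability that the average of the i.i.d. square-integrable variables $(a_i^1-a_i^{k+1})y_i$ is at most its mean. It equals $1$ if these variables are almost surely constant, and otherwise tends to $1/2$ by the central limit theorem. □

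The two remaining proofs are needed only when $\mathrm E(a^2)=\infty$.

**Proof of Lemma 1:** The probability is $1$ if $X=0$ almost surely or $w=0$. So assume that $\sigma^2:=\mathrm E(X^2)>0$ and, by scaling, that $\sum_j w_j^2=1$. With $\mathrm i=\sqrt{-1}$, put
$$Z:=\sum_j w_jX_j,\qquad \delta_j:=1_{\{X_j>0\}}-P(X>0),\qquad \Pi:=\prod_j(1+\mathrm i\,w_j\delta_j).$$
Then $|\Pi|^2\le\prod_j(1+w_j^2)\le e$. The factors of $\Pi$ are independent with mean $1$, so $\mathrm E(X_j\Pi)=\mathrm i\,w_j\mathrm E(X^+)$ and $\mathrm E(Z\Pi)=\mathrm i\,\mathrm E(X^+)$. By $\mathrm E(Z)=0$ and the Cauchy–Schwarz inequality,
$$0<\mathrm E(X^+)\le\sqrt e\;\mathrm E|Z|=2\sqrt e\;\mathrm E\big(|Z|1_{\{Z\le0\}}\big)\le2\sqrt e\,\sigma\,P(Z\le0)^{1/2}.$$
Take $c(X):=(\mathrm E X^+)^2/(4e\sigma^2)$. □

**Proof of Theorem 2:** If $s<\nu_k$, then $P_e\ge P(T_{k+1}>s)$, which tends to $1$ by the law of large numbers for the integrable variables $a_i^{k+1}y_i$.

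Otherwise $s\ge\nu_k\ge\mu_k$. Since ties have probability zero,
$$P_e\ \ge\ P(T_1\le s)\ \ge\ P\Big(\sum_{i=1}^n(a_i^1g_i-\mu_k)\le0,\ \ \sum_{i=1}^n a_i^1R_i\le0\Big).$$
The first of these two events depends only on $A$. By Lemma 1, which applies because $\sigma_k^2<\infty$, it has probability at least $c(ag-\mu_k)$. Given $A$, the second has probability at least $c(R_1)$, by Lemma 1 with weights $a_i^1$. Hence $P_e\ge c(ag-\mu_k)\,c(R_1)>0$ for every $n$.

In both cases the lower bound does not depend on $m$. □
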